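# Global Convergence of Automatic Rotations to Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PXL-EM algorithm of Ročková and George fits a sparse factor model by alternating spike-and-slab LASSO regressions with changes of the factor basis. In experiments it finds the sparse orientation from arbitrary starting orientations, although it is not monotone and the posterior is highly multimodal. We prove a global convergence theorem for it. The setting has many responses, with Gaussian scale mixture loadings of the same order as their standard errors. Started from randomly rotated principal components and run with a small spike penalty, PXL-EM recovers every factor up to sign and order, with probability tending to one. Its loadings match those of an oracle who observes the factors. The factor dimension may be overstated, and no factor is split. When every factor has a positive fraction of zero loadings, our condition on the sparsity pattern is the weakest under which any method can succeed. The mechanism is not posterior ascent. Instead, the Cholesky factor in the reduction step makes the algorithm carry out deflation on all columns at once. With the symmetric square root in its place, the algorithm can fail with positive probability even when each response loads on a single factor.

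**Keywords:** Deflation; Factor Rotation; Global Convergence; PXL-EM; Spike-and-slab LASSO.

## 1 Automatic Rotations Revisited

A factor model explains $n$ observations on $G$ responses by $K$ hidden variables,

$$Y=\Omega B'+E\Sigma^{1/2}. \tag{1.1}$$

Here $\Omega\in\mathbb R^{n\times K}$ and $E\in\mathbb R^{n\times G}$ have independent standard normal entries, $B\in\mathbb R^{G\times K}$ holds the loadings, and $\Sigma=\mathrm{diag}\{\sigma_j^2\}$. The likelihood is unchanged when $B$ is rotated. Sparsity can single out an orientation, but finding that orientation is a nonconvex problem.

Ročková and George (2014), henceforth RG, proposed to let the fitting algorithm find it. Their PXL-EM algorithm expands the likelihood by a factor covariance $A$, following Liu et al. (1998). After each thresholding step it multiplies the loadings by the lower Cholesky factor $A_L$. In their experiment, PXL-EM reached the generating pattern from a random start in 23 iterations, with four times too many columns. Ordinary EM did not reach it in 100. RG gave no proof that this should happen. The later posterior consistency theory of Ma and Liu (2022) treats the sparsity pattern as known.

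Results on other algorithms do not settle the question. The published guarantees we know of for alternating sparse coding and least squares are local (Agarwal et al., 2016; Liang et al., 2022; Ruetz and Schnass, 2023). Rohe and Zeng (2023) study the global maximizer of varimax. Guarantees from random starts exist for methods that extract one direction at a time, assuming that the sparse coordinates are independent (Sun et al., 2017; Bai et al., 2019; Bing et al., 2023). Cui et al. (2026) allow dependent patterns, but require a known dimension and many responses that load on a single factor. For $\ell_1$ rotation, Dallakyan and Pourahmadi (2026) show that cluster points are coordinatewise minima and recommend multiple starts.

We show that a single run of PXL-EM, with all its updates unchanged, recovers the factors from a random orientation. The supports of the factors may overlap, be nested, or depend on one another in any way that leaves the orientation identifiable. No response needs to load on a single factor, and $K$ need not be known.

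The proof has two parts. We first show that the orientation follows a triangular differential equation, in which no column is influenced by columns of lower index. We then show that almost every solution converges to the true factors.

Several ingredients have precedents. Triangular equations describe Gram–Schmidt algorithms for principal components (Oja and Karhunen, 1985) and adaptive deflation for independent sources (Delfosse and Loubaton, 1995). Our loading distributions are Gaussian cases of the variance-dependent sources of Hyvärinen and Hurri (2004) and Kawanabe and Müller (2005). Concavity in the squared coefficients is a familiar property of Gaussian mixtures (Eskenazis et al., 2018). Unstable equilibria are excluded as in Lee et al. (2016) and Panageas and Piliouras (2017).

Section 2 states the model and the algorithm, and Section 3 gives the main theorem. Section 4 explains the role of the Cholesky factor. Section 5 shows that the algorithm is not finding a posterior mode. Section 6 discusses what remains open, and Section 7 contains the proofs.

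## 2 Factor Model with Arbitrary Sparsity Patterns

We fix $K$ and a working dimension $K^\star\ge K$, and let $n$ and $G=G_n$ tend to infinity. Write the $j$th row of $B$ as $b_j'/\sqrt n$. Thus $b_{jk}/\sigma_j$ is the size of a loading in units of the standard error it would have if the factors were observed. We make two assumptions on the truth.

**(A1)** The $\sigma_j$ lie in a fixed compact subset of $(0,\infty)$, and $\max_j|b_j|^2=O(\sqrt{n\log G})$. The empirical law of $(b_j,\sigma_j)$ converges, weakly and in second moments, to the law of a pair $(b,\sigma)$. For some random $v\in[0,\infty)^K$,

$$b\mid v,\sigma\sim\mathcal N_K(0,D_v),\qquad D_v=\mathrm{diag}\{v_k\}.$$

**(A2)** No two of the variables $\sigma^2,\ \sigma^2+v_1,\dots,\sigma^2+v_K$ are almost surely proportional.

The joint law of $(v,\sigma)$ is otherwise arbitrary. Zero loadings correspond to $v_k=0$. By (A2), the matrix $S=\mathrm{diag}\{\mathsf E(v_k/\sigma^2)\}$ is positive definite.

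**Example 2.1.** Let $\Gamma$ be any sequence of binary $G\times K$ matrices whose row patterns have limiting frequencies. Put $b_{jk}=0$ where $\gamma_{jk}=0$, and draw the other entries independently from a Laplace or Gaussian slab. With equal $\sigma_j$, $G\ge n$ and $\log^3G=O(n)$, (A1) holds almost surely. For the Laplace slab, (A2) holds as soon as each column has a positive limiting fraction of ones. For the Gaussian slab, it suffices in addition that each column has a positive fraction of zeros and that any two columns differ in a positive fraction of rows.

**Remark 2.1.** Suppose that $\mathsf P(v_k=0)>0$ for every $k$. Then (A2) cannot be weakened. Put $v_0=0$. If $\sigma^2+v_k=c(\sigma^2+v_l)$, the events $\{v_k=0\}$ and $\{v_l=0\}$ force $c=1$. So (A2) fails only if $v_k=0$ or $v_k=v_l$ almost surely, for some distinct $k,l\ge1$. Now draw the rows independently from the limiting law. In the first case, factor $k$ does not enter the data. In the second, rotating columns $k,l$ of both $\Omega$ and $B$ changes neither $Y$ nor the joint law of $(\Omega,B)$. In either case no procedure can recover the factors up to sign and order.

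### 2.1 The PXL-EM Algorithm

We recall the algorithm from Sections 3 and 4 of RG. The spike and slab penalties $\lambda_0\ge\lambda_1>0$ determine an inclusion probability and an adaptive penalty,

$$p^\star(\beta;\theta)=\frac{\theta\lambda_1e^{-\lambda_1|\beta|}}{\theta\lambda_1e^{-\lambda_1|\beta|}+(1-\theta)\lambda_0e^{-\lambda_0|\beta|}},\qquad \lambda^\star=\lambda_1p^\star+\lambda_0(1-p^\star).$$

Iteration $m$ starts from $(B^{(m-1)},\Sigma^{(m-1)},\theta^{(m-1)})$, abbreviated $(B_-,\Sigma_-,\theta_-)$. The E-step computes

$$M=(B_-'\Sigma_-^{-1}B_-+I)^{-1},\qquad \langle\Omega\rangle=Y\Sigma_-^{-1}B_-M,\qquad A=\tfrac1n\langle\Omega\rangle'\langle\Omega\rangle+M. \tag{2.1}$$

It also sets $\langle\gamma_{jk}\rangle=p^\star(\beta_{-,jk};\theta_{-,k})$ and $\lambda_{jk}=\lambda^\star(\beta_{-,jk};\theta_{-,k})$.

Let $y^j$ be the $j$th column of $Y$, and put $\mathrm{RSS}_j(\beta)=|y^j|^2-2\beta'\langle\Omega\rangle'y^j+n\beta'A\beta$. The M-step computes the rows of $B^{\star(m)}$ and the new variances,

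$$\beta_j^\star=\arg\min_\beta\Big\{\frac{\mathrm{RSS}_j(\beta)}{2\sigma_{-,j}^2}+\sum_k\lambda_{jk}|\beta_k|\Big\},\qquad \sigma_j^{(m)2}=\frac{\mathrm{RSS}_j(\beta_j^\star)+1}{n+1}. \tag{2.2}$$

The Indian buffet weights $\theta^{(m)}$ maximize

$$\sum_{j,k}\big[\langle\gamma_{jk}\rangle\log\theta_k+(1-\langle\gamma_{jk}\rangle)\log(1-\theta_k)\big]+(\alpha-1)\log\theta_{K^\star} \tag{2.3}$$

over $1\ge\theta_1\ge\dots\ge\theta_{K^\star}\ge0$. If the coefficient of $\log\theta_{K^\star}$ is negative, we set $\theta_{K^\star}=0$ and drop that term. The reduction step is

$$B^{(m)}=B^{\star(m)}A_L.$$

To start, take $\Sigma^{(0)}=\mathrm{diag}\{|y^j|^2/n\}$ and $\theta_k^{(0)}=1/2$. Let $T_{\rm pc}$ hold the leading $K^\star$ orthonormal eigenvectors of $Y\Sigma^{(0)-1}Y'$. Draw an orthogonal matrix $O$ uniformly and independently of the data, and set

$$T_0=T_{\rm pc}O,\qquad B^{(0)}=Y'T_0/\sqrt n. \tag{2.4}$$

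The random rotation erases all information about the orientation. The tuning condition is the following.

**(A3)** We have $0<\alpha\le1$, $\lambda_1/\lambda_0\to0$ and $\eta:=\lambda_0/\sqrt n\to0$, with

$$\sqrt{n/G}+\sqrt{(\log G)/n}=o(\eta).$$

If $K^\star>K$, we also have $n^2/G=o(\eta)$.

**Remark 2.2.** Such penalties exist whenever $\log G=o(n)$ and $G/n\to\infty$, or $G/n^2\to\infty$ in the overfitted case. The condition $G/n\to\infty$ is needed to recover the factors even when $B$ and $\Sigma$ are known, since $B'\Sigma^{-1}B$ is of order $G/n$. Condition (A3) describes the beginning of RG's ladder of spike penalties, where nearly all loadings receive the spike penalty.

## 3 Global Convergence

A *selection matrix* is a $K\times K^\star$ matrix whose rows are distinct coordinate vectors, each with an arbitrary sign. Let $\widehat B=Y'\Omega(\Omega'\Omega)^{-1}$ be the least squares estimate of an oracle who observes the factors.

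**Theorem 3.1.** *Assume (A1)–(A3), and start PXL-EM at (2.4). There is a random selection matrix $P$ with the following property. For any integers $m_n$ with $\eta m_n\to\infty$, the limits below hold in probability, uniformly over all iterations $m\ge m_n$.*

*(i) The factors are recovered:*

$$\tfrac1n\Omega'\langle\Omega\rangle^{(m)}-P\to0,\qquad \tfrac1n\langle\Omega\rangle^{(m)\prime}\langle\Omega\rangle^{(m)}\to I.$$

*(ii) The loadings match the oracle:*

$$\|B^{\star(m)}P'-\widehat B\|_F\,/\,\|\widehat B-B\|_F\to0.$$

*(iii) The surplus columns stay at the noise level:*

$$\tfrac nG B^{(m)\prime}\Sigma^{(m)-1}B^{(m)}-(I+P'SP)\to0.$$

*Proof.* Appendix (Section 7.3).

**Remark 3.1.** Part (i) gives $n^{-1}\|\langle\Omega\rangle P'-\Omega\|_F^2\to0$. It also excludes factor splitting: each true factor appears in exactly one column, and the other columns are asymptotically uncorrelated with all true factors. In (iii), the diagonal entries tend to one for the surplus columns and stay bounded above one for the $K$ others.

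**Remark 3.2.** Since $\eta$ may tend to zero arbitrarily slowly, the number of iterations may grow arbitrarily slowly with $n$ and $G$.

**Remark 3.3.** If the diagonal entries of $S$ are distinct, the unrotated principal components are themselves consistent. The algorithm makes no use of this. The theorem also covers equal factor strengths, where principal components do not determine the orientation.

Dynamic posterior exploration next raises the spike penalty to produce a sparse matrix. Its first step selects the same loadings as the oracle would.

**Corollary 3.1.** *After iteration $m_n$, reset each $\theta_k$ to $1/2$ and change to any penalties $0<\lambda_1\le\lambda_0=O(\sqrt n)$. Let $B^\dagger$ be the result of the next M-step. Except at $o_P(G)$ entries, $(B^\dagger P')_{jk}=0$ if and only if*

$$|\widehat\beta_{jk}|\le\sigma_j^2\lambda^\star(\widehat\beta_{jk};1/2)/n.$$

*Proof.* Appendix (Section 7.3).

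Larger loadings reduce to the present scale when noise is added to the data.

**Corollary 3.2.** *Let the rows of $B$ be $a_nb_j'/\sqrt n$ with $a_n\to\infty$, and let the $\sigma_j$ be bounded. Suppose that the pairs $(b_j,1)$ satisfy (A1) and (A2), and that (A3) holds. Run the algorithm on $Y/a_n+E^\dagger$, where $E^\dagger$ is an independent standard Gaussian matrix. Then (i) holds, and*

$$\|n^{-1}Y'\langle\Omega\rangle^{(m)}P'-B\|_F\,/\,\|B\|_F\to0.$$

*Proof.* The new data follow (1.1) with loadings $b_j/\sqrt n$ and variances $1+\sigma_j^2/a_n^2$, so Theorem 3.1 applies. The numerator is at most $o_P(\|B\|_F)+O_P(\sqrt{G/n})$, while $\|B\|_F\asymp a_n\sqrt{G/n}$. □

The choice $a_n=\sqrt n$ gives loadings of fixed size.

## 4 The Cholesky Factor and Deflation

To describe the current orientation, put $V=\Omega(\Omega'\Omega)^{-1/2}$ and

$$W_m=\langle\Omega\rangle^{(m)}/\sqrt n,\qquad U_m=(A_L^{(m)\prime})^{-1},\qquad T_m=W_mU_m,\qquad Z_m=V'T_m.$$

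Also put $Z_0=V'T_0$. Up to small errors, $Z_m$ holds the correlations between true and fitted factors.

Let $\kappa=\sqrt{2/\pi}$. For a $K\times K^\star$ matrix $Z$ with columns $z_l$, define $K^\star\times K^\star$ matrices by

$$N(Z)_{kl}=\kappa\,\mathsf E\frac{\sigma^2\mathbb I(k=l)+z_k'D_vz_l}{(\sigma^2+z_l'D_vz_l)^{1/2}},\qquad J(Z)=(I+Z'SZ)^{-1}N(Z).$$

Both are continuously differentiable, because $\mathsf E|v|<\infty$ and $\sigma$ is bounded below. Let $J^\sharp$ be the skew-symmetric matrix with $J^\sharp_{kl}=-J_{kl}$ for $k<l$. Matrix errors are measured in the operator norm unless indicated otherwise.

**Theorem 4.1.** *Assume (A1)–(A3). There is an event, depending only on $(\Omega,E)$ and of probability tending to one, on which the following hold uniformly in $O$ and $m\ge1$:*

$$A^{(m)}=I+O(\eta),\qquad \|\sqrt nB^{(m)}-Y'T_m\|_F=O(\eta\sqrt G),$$

$$T_m'T_m=I+o(\eta),\qquad V=T_mZ_m'+o(\eta),$$

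$$Z_{m+1}=Z_m+\eta Z_mJ^\sharp(Z_m)+o(\eta). \tag{4.1}$$

*Moreover, $Z_1=Z_0+o(\eta)$. If $A^{1/2}$ replaces $A_L$ throughout, the same holds with $(J'-J)/2$ in place of $J^\sharp$.*

*Proof.* Appendix (Section 7.1).

Thus PXL-EM is an approximate Euler scheme, with step $\eta$, for

$$\dot Z=ZJ^\sharp(Z)\qquad\text{on}\qquad\mathcal Z=\{Z:ZZ'=I_K\}. \tag{4.2}$$

**Theorem 4.2.** *Assume (A1) and (A2). For almost every starting point in $\mathcal Z$, the solution of (4.2) converges to a selection matrix that is an exponentially stable equilibrium.*

*Proof.* Appendix (Section 7.2).

**Remark 4.1.** The reason is the triangular form of $A_L$. The reduction step only rescales the last column. That column therefore decreases the ratio of its own $\ell_1$ and weighted $\ell_2$ norms, unaffected by the others. The ratio is concave in suitable squared coordinates, so a mixture of factors is never a local minimum. Once the last column has settled, the preceding one faces the same problem in the orthogonal complement.

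### 4.1 The Symmetric Square Root: A Counterexample

Remark 4.3 of RG offers $A^{1/2}$ as an alternative to $A_L$. The two choices can lead to different answers.

**Theorem 4.3.** *Let $K=K^\star=7$, and assume (A1) and (A3) with $\sigma=1$ and $v$ uniform on $\{se_1,\dots,se_7\}$. Run PXL-EM from (2.4), with $A^{1/2}$ in place of $A_L$. For every sufficiently large fixed $s$, there is $p>0$ such that, with probability at least $p-o(1)$,*

$$\max_{k,l}\big|n^{-1}(\Omega'\langle\Omega\rangle^{(m)})_{kl}\big|\le0.7\qquad\text{for all }m\ge1.$$

*Proof.* Appendix (Section 7.4).

This model has seven disjoint blocks of equal size. It satisfies (A2), so the Cholesky version succeeds on the same data with probability tending to one.

## 5 PXL-EM and Posterior Modes

Theorem 4.1 of RG states that a posterior mode, together with $A=I$, is a fixed point of PXL-EM. That statement needs correction, and we have not used it.

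**Theorem 5.1.** *Compute $A$ and $\lambda_{jl}$ by the E-step at $(B_-,\Sigma_-,\theta_-)$. If column $l$ of $B_-$ is multiplied by $t$, the derivative of the log posterior at $t=1$ is*

$$n(A_{ll}-1)-\sum_j\lambda_{jl}|\beta_{-,jl}|. \tag{5.1}$$

*In particular, $A_{ll}>1$ at every posterior mode whose $l$th column is nonzero.*

*Proof.* The prior contributes the second term. By Fisher's identity, the gradient of the log likelihood is $\Sigma_-^{-1}(Y'\langle\Omega\rangle-nB_-A)$. Multiplying on the left by $B_-'$ and using (2.1) gives

$$nM^{-1}(A-M)-n(M^{-1}-I)A=n(A-I).$$

Its $(l,l)$ entry is the first term. □

**Remark 5.1.** Along the trajectory in Theorem 3.1, the first term of (5.1) is $O(n\eta)$. The second is of order $G\eta$, by (7.3) and (7.7) below. Hence no iterate is stationary for the posterior, which would always increase if the columns were shrunk. The reduction step undoes the shrinkage and keeps the rotation that came with it.

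## 6 Discussion

PXL-EM combines thresholding with a deflation scheme concealed in its reduction step. This is enough to find the true orientation without identifiability constraints, without knowing the dimension, and without restarts.

Several questions remain. Our dimensions $K$ and $K^\star$ are fixed, and we give no rate in Theorem 3.1. We start in the span of the principal components, whereas RG start from independent Gaussian loadings. We analyze the first rung of the penalty ladder and the first step of the next, but not convergence under large penalties. Finally, (A1) excludes loadings of a single sign, including the zero–one matrix in RG's simulation, because the concavity used below can fail for them.

## 7 Appendix

Write $d=K^\star$. Positive constants $c$ and $C$ may change from line to line.

### 7.1 Proof of Theorem 4.1

**The event.** Put $R=(\Omega'\Omega/n)^{1/2}$ and $\ell=\sqrt{n\log G}$. Let $\xi^j$ be the columns of $E$, so that $y^j=VRb_j+\sigma_j\xi^j$. The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). With union bounds, this shows that with probability tending to one $R=I+o(1)$ and

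$$|V'\xi^j|^2\le C\log G,\qquad \big||\xi^j|^2-n\big|\le C\ell,\qquad \|E_{\mathcal I}\|^2\le C(n+|\mathcal I|\log G) \tag{7.1}$$

for every $j$ and every set $\mathcal I$ of columns. The same bound, applied to the noise term and the cross term, gives

$$G^{-1}Y\Sigma^{-1}Y'=\Lambda_n+O(\sqrt{n/G}),\qquad \Lambda_n=I+VS_nV', \tag{7.2}$$

where $S_n=R\,(G^{-1}\sum_jb_jb_j'/\sigma_j^2)\,R=S+o(1)$. In particular, $\|Y\|\le C\sqrt G$. By (7.1), $|y^j|^2=n\sigma_j^2+O(\ell)$.

For $t\in\mathbb R^n$, define

$$\hat f(t)=G^{-1}\sum_j|t'y^j|,\qquad f_V(t)=\kappa\,\mathsf E(\sigma^2|t|^2+t'VD_vV't)^{1/2},$$

with the expectation over $(v,\sigma)$. Condition on $\Omega$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound the expected supremum of $|\hat f-\mathsf E\hat f|$ over $|t|\le2$ by

$$CG^{-1}\Big(\sum_j\mathsf E|y^j|^2\Big)^{1/2}=O(\sqrt{n/G}).$$

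Also, $\mathsf E\hat f(t)$ is the average of $\mathsf E\big|b_j'RV't+\sigma_j|t|\xi\big|$, with $\xi$ standard normal. These are uniformly Lipschitz functions of $(b_j,\sigma_j)$. By (A1), with probability tending to one,

$$\sup_{|t|\le2}|\hat f(t)-f_V(t)|=o(1). \tag{7.3}$$

The Hessian of $f_V$ has norm at most $C/|t|$. We work on the intersection of these events. All remaining estimates are deterministic.

**Exact identities.** Write $\Sigma_m=\Sigma^{(m)}$, $L_m=\sqrt nB^{(m)}$ and $\Delta_m=Y'T_m-L_m$. Then $\Delta_0=0$. For $m\ge1$, the optimality conditions in (2.2) give

$$\Delta_m=\eta\,\Sigma_{m-1}\Psi_mU_m,\qquad(\Psi_m)_{jk}=s_{jk}\lambda_{jk}/\lambda_0, \tag{7.4}$$

where $s_{jk}\in[-1,1]$ is a subgradient of $|\cdot|$ at $\beta_{jk}^{\star(m)}$. Substitution in (2.1) and (2.2) gives

$$(n+1)\sigma_j^{(m)2}=|y^j|^2-|T_m'y^j|^2+|\Delta_{m,j}|^2+1,\qquad T_m'T_m=I-U_m'M^{(m)}U_m, \tag{7.5}$$

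where $\Delta_{m,j}$ is row $j$ of $\Delta_m$. For $m\ge0$,

$$W_{m+1}=Y\Sigma_m^{-1}L_m(L_m'\Sigma_m^{-1}L_m+nI)^{-1},\qquad M^{(m+1)}=n(L_m'\Sigma_m^{-1}L_m+nI)^{-1}. \tag{7.6}$$

We always have $\|T_m\|\le1$. Since $0\le\mathrm{RSS}_j(\beta_j^\star)\le\mathrm{RSS}_j(0)$, all fitted variances lie in $[1/(n+1),C_1]$ for a constant $C_1$.

Let $\Pi_m$ project onto the columns of $T_m$, and put $\delta_m=\|(I-\Pi_m)V\|$. Call iteration $m$ *regular* if

$$\|T_m'T_m-I\|\le\sqrt{n/G},\quad \delta_m\le\eta,\quad \max_j|\Delta_{m,j}|\le2C_1\sqrt d\,\eta,\quad \theta_1^{(m)}\le\tfrac12.$$

We have $G^{-1}Y\Sigma_0^{-1}Y'=\Lambda_n+o(\eta)$. The top $K$ eigenvalues of $\Lambda_n$ are separated from the rest by a constant. Hence $\delta_0=o(\eta)$ by the $\sin\Theta$ theorem of Davis and Kahan (1970), and iteration $0$ is regular.

Suppose that iterations $0,\dots,m$ are regular. We omit the index $m$ from $T,Z,L,\Delta,\Pi,\delta$. The errors below depend only on the bounds defining regularity, so they are uniform in $m$.

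**Step 1: the variances.** If $d=K$, the two subspaces have equal dimension, so $\|\Pi(I-VV')\|=\delta$. Hence $|T'y^j|^2\le C(\ell+n\eta^2)$ for all $j$. In this case put $\mathcal I=\emptyset$.

If $d>K$, put $\mathcal I=\{j:|T'\xi^j|^2>\ell\}$. Off $\mathcal I$ we have $|T'y^j|^2\le C\ell$. By (7.1),

$$|\mathcal I|\,\ell\le d\,\|E_{\mathcal I}\|^2\le C(n+|\mathcal I|\log G).$$

Since $\log G=o(\ell)$, this gives $|\mathcal I|\le Cn/\ell$. The rows of $Y'$ and of $L$ indexed by $\mathcal I$ therefore form matrices of norm $O(\sqrt n)$.

In both cases, (7.5), or the definition of $\Sigma_0$ when $m=0$, gives $\sigma_j^{(m)2}/\sigma_j^2=1+o(\eta)$ off $\mathcal I$. It follows that $\|\Sigma^{-1}\Sigma_m-I\|_F=o(\sqrt G)$. It also follows that replacing $\Sigma_m$ by $\Sigma$ changes $G^{-1}Y\Sigma_m^{-1}L$ and $G^{-1}L'\Sigma_m^{-1}L$ by $o(\eta)$. Indeed, when $\mathcal I$ is nonempty its rows contribute $O(n^2/G)$, which is $o(\eta)$ by (A3).

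**Step 2: rough bounds.** Put $H=I+Z'S_nZ$. Since $V=TZ'+O(\delta+\sqrt{n/G})$,

$$\Lambda_nT=TH+O(\delta+\sqrt{n/G}).$$

Also $\|\Delta\|_F=O(\eta\sqrt G)$. By Step 1 and (7.2),

$$G^{-1}Y\Sigma_m^{-1}L=TH+O(\eta),\qquad G^{-1}L'\Sigma_m^{-1}L=H+O(\eta).$$

Thus (7.6) gives $W_{m+1}=T+O(\eta)$ and $M^{(m+1)}=O(n/G)$. Both $A^{(m+1)}$ and $U_{m+1}$ are then $I+O(\eta)$. By (7.4) and (7.5), the first and third regularity bounds hold at $m+1$.

Because $\theta_k^{(m)}\le1/2$, the new inclusion probabilities satisfy $\langle\gamma_{jk}\rangle\le(\lambda_1/\lambda_0)e^{\eta|L_{jk}|}$. Since $\|L\|_F^2\le CG$, at most $C\eta^2G$ entries have $\eta|L_{jk}|>1$. Hence

$$G^{-1}\sum_{j,k}\langle\gamma_{jk}\rangle\le C(\lambda_1/\lambda_0+\eta^2)=o(1). \tag{7.7}$$

The contribution of each $\theta_k$ to (2.3) is now strictly decreasing on $[1/2,1]$. Truncation at $1/2$ preserves the ordering, so the fourth regularity bound holds at $m+1$.

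**Step 3: the effect of thresholding.** For $m\ge1$, we claim that

$$G^{-1}Y\Sigma^{-1}\Delta=\eta\,TN(Z)+o(\eta). \tag{7.8}$$

Apply Steps 1 and 2 at $m-1$. By (7.4), the matrix $\Sigma^{-1}\Delta/\eta$ differs from $(s_{jk})$ by $o(\sqrt G)$ in Frobenius norm. It therefore suffices to study $\hat g_l=G^{-1}\sum_js_{jl}y^j$.

The matrix $\sqrt nB^{\star(m)}=LU_m'$ differs from $Y'T$ by $O(\eta\sqrt G)$ in Frobenius norm. If $t_l$ is column $l$ of $T$, it follows that

$$\hat g_l't_l\ge\hat f(t_l)-O(\eta),\qquad \hat g_l't\le\hat f(t)\quad\text{for all }t.$$

By (7.3) and the Hessian bound, for some $\epsilon_n\to0$ and all $|h|\le1/2$,

$$\hat g_l'h\le\nabla f_V(t_l)'h+C|h|^2+\epsilon_n.$$

Taking $h$ of length $\sqrt{\epsilon_n}$ along $\hat g_l-\nabla f_V(t_l)$ shows that this difference is $o(1)$. Finally,

$$\nabla f_V(t_l)=\kappa\,\mathsf E\frac{\sigma^2t_l+VD_vz_l}{(\sigma^2|t_l|^2+z_l'D_vz_l)^{1/2}}=TN(Z)e_l+o(1),$$

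because $V=TZ'+o(1)$ and $|t_l|=1+o(1)$. This proves (7.8).

**Step 4: the span.** Put $N=N(Z)$ if $m\ge1$, and $N=0$ if $m=0$. Steps 1 and 3 give

$$G^{-1}Y\Sigma_m^{-1}L=\Lambda_nT-\eta TN+o(\eta),\qquad G^{-1}L'\Sigma_m^{-1}L=H-\eta(N+N')+o(\eta). \tag{7.9}$$

The first matrix equals $\Lambda_nT(I-\eta H^{-1}N)+o(\eta)$ and has the same column space as $T_{m+1}$. The singular values of $\Lambda_nT$ are bounded below. So $\Pi_{m+1}$ is within $o(\eta)$ of the projection onto the columns of $\Lambda_nT$.

Let $V_\perp=(I-\Pi)V$. Then $\Lambda_nV_\perp=V_\perp+O(\delta^2)$, since $V'V_\perp=V_\perp'V_\perp$. From $\Lambda_nV=V(I+S_n)$ we obtain

$$V=\Lambda_n\Pi V(I+S_n)^{-1}+V_\perp(I+S_n)^{-1}+O(\delta^2).$$

The first term lies in the column space of $\Lambda_nT$. Since $S$ is positive definite,

$$\delta_{m+1}\le(1-c)\delta_m+o(\eta).$$

For large $n$, iteration $m+1$ is therefore regular. This completes the induction. The same recursion gives $\sup_m\delta_m=o(\eta)$.

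**Step 5: the rotation.** We now have $\Lambda_nT=TH+o(\eta)$. Put $J=J(Z)$ if $m\ge1$, and $J=0$ if $m=0$. By (7.6) and (7.9),

$$W_{m+1}=T(H-\eta N)(H-\eta N-\eta N')^{-1}+o(\eta)=T(I+\eta J')+o(\eta).$$

Hence $A^{(m+1)}=I+\eta(J+J')+o(\eta)$. Let $\mathrm{up}(\cdot)$ keep the strict upper triangle and half the diagonal. Differentiating the Cholesky factorization at $I$ gives

$$U_{m+1}=I-\eta\,\mathrm{up}(J+J')+o(\eta).$$

Since $J'-\mathrm{up}(J+J')=J^\sharp$, we obtain $T_{m+1}=T(I+\eta J^\sharp)+o(\eta)$. Multiplication by $V'$ proves (4.1) and the assertion about $Z_1$. The other assertions were obtained along the way.

Steps 1–4 apply equally to the symmetric root. In that case $U_{m+1}=I-\eta(J+J')/2+o(\eta)$, which gives the last statement. □

### 7.2 Proof of Theorem 4.2

Put $v_i=0$ for $K<i\le d$, and define

$$u_i=\sigma^2+v_i,\qquad h_i=\mathsf E(u_i/\sigma^2),\qquad w_i=u_i/h_i,\qquad \Lambda=\mathrm{diag}\{h_i\}.$$

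For a unit vector $q\in\mathbb R^d$, let

$$g(q)_i=a_i(q)q_i,\qquad a_i(q)=\kappa\,\mathsf E\frac{w_i}{(\sum_ku_kq_k^2)^{1/2}}.$$

Complete $Z$ to an orthogonal matrix $Q$ whose first $K$ rows are $Z$, and let $\dot Q=QJ^\sharp(Z)$. Denote the columns of $Q$ by $\mathbf q_l$. Since $I+Z'SZ=Q'\Lambda Q$, we have $J_{kl}=\mathbf q_k'g(\mathbf q_l)$. Using $\sum_k\mathbf q_k\mathbf q_k'=I$,

$$\dot{\mathbf q}_l=-g(\mathbf q_l)+[\mathbf q_l'g(\mathbf q_l)]\mathbf q_l+\sum_{k>l}\big[\mathbf q_k'g(\mathbf q_l)+\mathbf q_l'g(\mathbf q_k)\big]\mathbf q_k. \tag{7.10}$$

For each $l$, the columns $\mathbf q_l,\dots,\mathbf q_d$ thus satisfy a closed $C^1$ system on a compact manifold of orthonormal frames.

Equilibria need not be isolated, and the vector field need not be analytic. The next lemma obtains convergence from concavity alone.

**Lemma 7.1.** *If a curve of unit vectors satisfies $\dot q=-g(q)+[q'g(q)]q+O(e^{-ct})$, then it converges exponentially fast.*

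*Proof.* Put $\rho=(q'\Lambda q)^{-1/2}$, $y=\rho\Lambda^{1/2}q$ and $x_i=y_i^2$. Then $x$ lies in the probability simplex, and $\rho$ is bounded above and away from zero. Define

$$F(x)=\kappa\,\mathsf E(w'x)^{1/2},\qquad r_i(x)=2\partial_iF(x)-F(x),\qquad D(x)=\sum_ix_ir_i(x)^2.$$

The function $F$ is concave. It is $C^1$ on the closed simplex, because the $w_i$ are integrable and bounded away from zero. We have $a_i=2\rho\,\partial_iF$ and $x'\nabla F=F/2$. Therefore

$$\dot y_i=-\rho r_iy_i+O(e^{-ct}),\qquad \frac{d}{dt}F(x)=-\rho D(x)+O(e^{-ct}). \tag{7.11}$$

So $F(x(t))$ has a limit $F_\infty$, and $D(x(t))$ is integrable. By uniform continuity, $D(x(t))\to0$. The limit set of $x(t)$ is thus a connected subset of $\{D=0\}$.

For any $x,\tilde x$ in the simplex, concavity gives

$$F(\tilde x)-F(x)\le\nabla F(x)'(\tilde x-x)=\tfrac12\sum_ir_i(x)\tilde x_i. \tag{7.12}$$

If $D(x)=0$, then $x$ maximizes $F$ on the face spanned by its support. By strict concavity of the square root, all maximizers on a given face give the same random variable $w'x$, and hence the same vector $r(x)$. So $r$ takes finitely many values on $\{D=0\}$. By connectedness, $r(x(t))\to r^*=r(x^*)$, where $x^*$ is any limit point.

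If $r_i^*>0$, then (7.11) shows that $y_i$ decays exponentially. Applying (7.12) at $x^*$ gives

$$F(x(t))-F_\infty\le\tfrac12\sum_{i:\,r_i^*>0}r_i^*x_i(t)=O(e^{-ct}).$$

Integrating the second equation in (7.11) now yields $\int_t^\infty D=O(e^{-ct})$. Also $|\dot y|\le C\sqrt D+O(e^{-ct})$. The Cauchy–Schwarz inequality on successive unit intervals gives $\int_t^\infty|\dot y|=O(e^{-ct})$. Thus $y$, and hence $q$, converges exponentially fast. □

We also need the following standard fact.

**Lemma 7.2.** *For a $C^1$ vector field on a compact manifold, the following sets of starting points are null:*

*(a) those converging to some equilibrium whose linearization has an eigenvalue with positive real part;*

*(b) those converging exponentially fast to a given equilibrium whose linearization has an eigenvalue with nonnegative real part.*

*Proof.* In (b), a countable union lets us fix the rate $e^{-ct}$. In (a), put $c=0$. Work in a chart centered at the equilibrium. Let $\mathcal E^+$ be the spectral subspace of the eigenvalues named in the statement, and let $\mathcal E^-$ be the complementary one. In suitable norms, the derivative of the time-one map multiplies lengths by at least $\mu_+$ on $\mathcal E^+$ and by at most $\mu_-$ on $\mathcal E^-$, where $\mu_+>\max(\mu_-,e^{-c})$.

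On a small ball, the nonlinear part of this map has an arbitrarily small Lipschitz constant. Suppose that two orbits stay in the ball and initially differ by a nonzero vector in $\mathcal E^+$. The $\mathcal E^+$ component of their difference then remains dominant, and at each step its length is multiplied by at least a fixed number greater than $e^{-c}$. So the two orbits cannot both be $O(e^{-ct})$.

By Fubini's theorem, the points whose orbits stay in the ball and are $O(e^{-ct})$ form a null set. Its preimages are null because the time-one map is a diffeomorphism. In (a), countably many such balls cover all the equilibria concerned. □

*Proof of the theorem.* Partition the coordinates into the blocks $\{1\},\dots,\{K\}$ and, if $d>K$, the block $\{K+1,\dots,d\}$. Call a unit vector *pure* if it is supported on one block. If $p$ is pure and $i$ lies in its block, then

$$g(p)=a_i(p)\,p,\qquad p'g(q)=a_i(q)\,p'q\quad\text{for all }q. \tag{7.13}$$

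We show by downward induction on $l$ that, for almost every initial $Q$, the column $\mathbf q_l$ converges exponentially fast to a pure vector $p_l$.

Assume this for all $k>l$. Orthogonality gives $p_k'\mathbf q_l=O(e^{-ct})$. By (7.13), the sum in (7.10) is $O(e^{-ct})$. Lemma 7.1 shows that $\mathbf q_l$ converges exponentially fast to some $p_l$. The frame $(p_l,\dots,p_d)$ is then an equilibrium of its closed system. We claim that it has a positive eigenvalue if $p_l$ is not pure.

The frames with $\mathbf q_k=p_k$ for all $k>l$ form an invariant sphere, on which the sum in (7.10) vanishes. In the coordinates of Lemma 7.1, the equation on this sphere is

$$\dot y=-\rho\,\mathrm{grad}\,F(y_1^2,\dots,y_d^2).$$

If $p_l$ is not pure, it has nonzero parts in two blocks, containing indices $i$ and $i'$ say. Rescale these two parts of $y$ so as to transfer mass $\tau$ in $x$ from the second block to the first. For small $|\tau|$ this defines a smooth curve. The curve stays in the invariant sphere because each $p_k$, $k>l$, is pure. Along it,

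$$\frac{d^2F}{d\tau^2}\Big|_{\tau=0}=-\frac\kappa4\,\mathsf E\frac{(w_i-w_{i'})^2}{(w'x)^{3/2}}<0$$

by (A2). The Hessian at this critical point has a negative eigenvalue, so the linearized flow has a positive one. This proves the claim, and Lemma 7.2(a) completes the induction.

The first $K$ rows of an orthogonal matrix with pure columns form a selection matrix. Hence almost every solution of (4.2) converges exponentially fast to a selection matrix. There are finitely many of these. By Lemma 7.2(b), applied on $\mathcal Z$, almost every limit has only eigenvalues with negative real part, and so is exponentially stable. □

### 7.3 Proofs of Theorem 3.1 and Corollary 3.1

*Proof of the theorem.* Work on the event of Theorem 4.1. Let $\varphi_t$ be the flow of (4.2), and put $\bar Z_m=(Z_mZ_m')^{-1/2}Z_m\in\mathcal Z$. Then $\bar Z_m=Z_m+o(1)$ uniformly. By (4.1) and Gronwall's inequality, for every fixed $\tau$,

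$$\sup_{m\ge0}\ \max_{0\le k\le\tau/\eta}\|Z_{m+k}-\varphi_{k\eta}(\bar Z_m)\|=o(1). \tag{7.14}$$

By (2.4), $\bar Z_0$ is uniform on $\mathcal Z$ given $(\Omega,E)$. Let $P=\lim_t\varphi_t(\bar Z_0)$, which exists almost surely by Theorem 4.2. There is $\epsilon_*>0$, common to all exponentially stable selection matrices, such that

$$\|\varphi_t(Z)-P\|\le Ce^{-ct}\|Z-P\|\qquad\text{whenever }Z\in\mathcal Z,\ \|Z-P\|\le\epsilon_*.$$

Given $\epsilon>0$, choose $\tau$ so that $\|\varphi_\tau(\bar Z_0)-P\|\le\epsilon_*/2$ with probability at least $1-\epsilon$. This $\tau$ does not depend on $n$. Choose $\tau_1$ with $Ce^{-c\tau_1}\le1/2$.

Starting at iteration $\lfloor\tau/\eta\rfloor$, divide the iterations into blocks of length $\lceil\tau_1/\eta\rceil$. Let $\epsilon_i$ be $\|\bar Z_m-P\|$ at the start of block $i$. On the event just chosen, (7.14) gives

$$\epsilon_0\le\epsilon_*,\qquad \epsilon_{i+1}\le\epsilon_i/2+o(1),$$

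uniformly in $i$. Within block $i$, the distance is at most $C\epsilon_i+o(1)$. Since $\eta m_n\to\infty$ and $\epsilon$ is arbitrary,

$$\sup_{m\ge m_n}\|Z_m-P\|\to0\quad\text{in probability}.$$

Now $W_m=T_m+O(\eta)$ and $n^{-1}\Omega'\langle\Omega\rangle^{(m)}=RV'W_m$, which proves (i). Next, $T_mP'=V+o_P(1)$ and $\sqrt n\widehat B=Y'VR^{-1}$. Hence $\|B^{\star(m)}P'-\widehat B\|_F=o_P(\sqrt{G/n})$. Since $(n/G)\|\widehat B-B\|_F^2\to K\,\mathsf E\sigma^2$ in probability, (ii) follows. Part (iii) follows from the second equation in (7.9). □

*Proof of the corollary.* The new penalties do not affect $W$ or $A$ in the next E-step. With $\lambda^\star$ computed from the new penalties, define

$$\chi_j(u)=|u|-\sigma_j^2\lambda^\star(u/\sqrt n;1/2)/\sqrt n.$$

These functions are even and uniformly Lipschitz. They increase in $|u|$ with slope at least one. The optimality condition for coordinate $l$ says that $\beta_{jl}^\dagger=0$ exactly when

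$$\Big|(W'y^j)_l-\sqrt n\sum_{i\ne l}A_{li}\beta_{ji}^\dagger\Big|-\sigma_j^{(m_n)2}\lambda_{jl}/\sqrt n\le0.$$

We have $A=I+O(\eta)$ and $\sqrt n|\beta_j^\dagger|\le C(1+|W'y^j|)$. Suppose that $P_{kl}\ne0$. By the preceding proof and Step 1 of Section 7.1, the left side equals $\chi_j(\sqrt n\widehat\beta_{jk})$ plus an error whose mean square over $j$ is $o_P(1)$.

Given $\Omega$ with $R$ near $I$, the variable $\sqrt n\widehat\beta_{jk}$ is normal with variance bounded below. The expected number of $j$ with $|\chi_j(\sqrt n\widehat\beta_{jk})|\le\epsilon$ is therefore $O(\epsilon G)$. The error exceeds $\epsilon$ for only $o_P(G)$ indices. Letting $\epsilon\downarrow0$ completes the proof. □

### 7.4 Proof of Theorem 4.3

Here $S=(s/7)I$. The equation $\dot Z=Z(J'-J)/2$ is, up to a positive constant factor, gradient descent on the orthogonal group for

$$\Phi_s(Z)=\sum_{k,l}(s^{-1}+Z_{kl}^2)^{1/2}.$$

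As $s\to\infty$, $\Phi_s$ converges uniformly to $\|Z\|_1=\sum_{k,l}|Z_{kl}|$.

Let $X$ be the circulant matrix with first row $(-1,1,1,0,1,0,0)$, a classical weighing matrix. With indices modulo $7$, row $i$ has support $i+\{0,1,2,4\}$. We have $XX'=4I$, and any two rows, or any two columns, share exactly two nonzero positions. We show that $Z_*=X/2$ is a strict local minimum of $\|\cdot\|_1$.

First, no nonzero tangent vector $\Xi$ at $Z_*$ is supported on the support of $X$. Write $\Xi_{ij}=X_{ij}a_{ij}$. Tangency means that $X\Xi'+\Xi X'=0$, or equivalently $X'\Xi+\Xi'X=0$. If rows $i,i'$ share columns $j,j'$, these equations give

$$a_{ij}+a_{i'j}=a_{ij'}+a_{i'j'},\qquad a_{ij}+a_{ij'}=a_{i'j}+a_{i'j'}.$$

Thus $a_{ij}=a_{i'j'}$ and $a_{ij'}=a_{i'j}$. For $t\in\{1,2,4\}$, rows $i$ and $i+t$ share columns $i+t$ and $i+2t$. Hence

$$a_{i,i+t}=a_{i+t,i+2t},\qquad a_{i,i+2t}=a_{i+t,i+t}.$$

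The first identity makes $a$ constant on each of the diagonals $1,2,4$. The second equates all three constants with every entry of the main diagonal. The diagonal of $X\Xi'+\Xi X'=0$ forces the common value to be zero.

Now let $Z_*+\Xi$ be orthogonal with $\Xi$ small, and let $\Xi_0$ be the part of $\Xi$ off the support of $X$. Since $\Xi$ is within $O(\|\Xi\|_F^2)$ of the tangent space, we have $\|\Xi_0\|_1\ge c\|\Xi\|_F$. Orthogonality also gives $\mathrm{tr}(X'\Xi)=-\|\Xi\|_F^2$. Therefore

$$\|Z_*+\Xi\|_1-\|Z_*\|_1=\|\Xi_0\|_1-\|\Xi\|_F^2>0$$

for small nonzero $\Xi$.

Choose a closed ball $\mathcal B$ about $Z_*$ in the orthogonal group, of radius at most $0.1$, on which this inequality holds. For large $s$, we have $\Phi_s(Z_*)<\min_{\partial\mathcal B}\Phi_s$. By Sard's theorem, there is a regular value $c_*$ of $\Phi_s$ strictly between these two numbers.

The compact set $\mathcal K=\{Z\in\mathcal B:\Phi_s(Z)\le c_*\}$ has Haar measure $p>0$. It is forward invariant, and its images at times in $[1,2]$ form a compact subset of its interior. The estimate (7.14) holds for this flow as well. Thus, for large $n$, if $\bar Z_0\in\mathcal K$, then $\bar Z_m\in\mathcal K$ at every multiple of $\lceil1/\eta\rceil$, and $Z_m$ is within $o(1)$ of $\mathcal K$ in between. Every entry of $n^{-1}\Omega'\langle\Omega\rangle^{(m)}=Z_m+o(1)$ is then at most $0.6+o(1)$ in absolute value. □
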